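\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm,nohead]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\begin{document}

\title{A short proof of Kantorovich's theorem for generalized equations under the majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of G.~N. Silva's Kantorovich-type theorem on Newton's method for $F(x)+T(x)\ni 0$, with $F$ smooth and $T$ maximal monotone in a Hilbert space. One resolvent, taken at the starting point, removes $T$ from the problem and makes each Newton iterate the fixed point of a contraction. Existence, uniqueness and all the error bounds then follow, with the original constants, from two elementary estimates for that contraction. Beyond calculus, only Minty's theorem and the contraction principle are used.
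\end{abstract}

\section{Introduction}\label{sec:int}
This note concerns the generalized equation
\begin{equation}\label{eq:ge}
F(x)+T(x)\ni 0,
\end{equation}
in which $F:\Omega\to H$ is continuously differentiable on an open subset $\Omega$ of a Hilbert space $H$, and $T:H\rightrightarrows H$ is maximal monotone. The choice $T\equiv\{0\}$ gives a nonlinear equation, and a normal cone mapping gives a variational inequality. Newton's method for \eqref{eq:ge}, which goes back to Josephy \cite{Josephy}, linearizes $F$ and leaves $T$ unchanged:
\begin{equation}\label{eq:newton}
F(x_k)+F'(x_k)(x_{k+1}-x_k)+T(x_{k+1})\ni 0,\qquad k=0,1,\ldots.
\end{equation}

For equations, Kantorovich \cite{Kantorovich} deduced convergence from data at the starting point and a Lipschitz bound for $F'$. Short proofs of that result are in \cite{FS2012,Ortega}. The Lipschitz bound was relaxed in \cite{Wang,ZN}, and Ferreira and Svaiter \cite{FS2009} formulated the majorant condition and the rates considered here. For maximal monotone $T$, Kantorovich-type theorems are due to Uko \cite{Uko}, Uko and Argyros \cite{UA}, and Zhang, Wang and Guu \cite{ZWG}. Our subject is the main theorem of Silva \cite{Silva}, which carries the estimates of \cite{FS2009} over to \eqref{eq:ge}. For later variants see \cite{AG,FSilva}.

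The proof in \cite{Silva} handles $T$ afresh at each iterate. It shows, with the help of Banach's perturbation lemma, that the symmetric part of $F'(x)$ remains positive and invertible, and then invokes a solvability theorem for the subproblem. One monotonicity argument produces invariant sets for the Newton map, a second bounds the distance to a solution, and the closedness of the graph of $T$ identifies the limit. The scalar analysis is quoted from \cite{FS2009}. The strongly regular version \cite{FSilva} is organized in the same way, with a perturbation lemma derived from an implicit function theorem.

We use $T$ only once, to form $J=(F'(x_0)+T)^{-1}$. Problem \eqref{eq:ge} becomes $x=\Phi(x)$ for the continuous map $\Phi(x)=J(F'(x_0)x-F(x))$. The point is that the residual $\|x-\Phi(x)\|$ is matched by the majorant function $f$ with no loss in the constants. The hypothesis on the first step says exactly that the residual at $x_0$ is at most $f(0)$. The $k$th subproblem is a contraction with constant $1+f'(t_k)$, where $t_k$ is the scalar Newton iterate, and its fixed point has residual at most $f(t_{k+1})$. So no operator has to be inverted, or shown to be positive, away from $x_0$, and the convergence argument contains no inner product, set-valued map or closed graph.

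The ingredients have a history. Freezing the inverse of one linearization is Robinson's device \cite{Robinson1980}, and the models of $\Phi$ used below are akin to his point-based approximations \cite{Robinson1994}. Contraction arguments for \eqref{eq:newton} appear in \cite{CDPRV,Dontchev}, where the regularity assumed is local and neighborhoods must be tracked. The induction on the residual is the classical one for equations, as in \cite{FS2012}, and the Taylor estimate in Lemma~\ref{le:model}(ii) is that of \cite{FS2009,Silva}. What is offered here is their combination into a short and complete proof of the whole theorem.

Section~\ref{sec:pre} constructs $J$. The theorem is stated in Section~\ref{sec:main}, two lemmas are proved in Section~\ref{sec:basic}, and the proof is finished in Section~\ref{sec:conv}. Section~\ref{sec:special} records the Lipschitz and Smale cases, and Section~\ref{sec:final} notes an extension.

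\section{Preliminaries}\label{sec:pre}
Throughout, $H$ is a real Hilbert space (in a complex one, use the real part of the inner product). We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed balls. For a bounded linear operator $A$ we put $\widehat A:=(A+A^*)/2$, so that $\langle\widehat Ah,h\rangle=\langle Ah,h\rangle$. We call $A$ \emph{positive} if $A=A^*$ and $\langle Ah,h\rangle\ge0$ for all $h$.

The operator $T$ is \emph{monotone} if $\langle u-u',z-z'\rangle\ge0$ whenever $u\in T(z)$ and $u'\in T(z')$, and \emph{maximal monotone} if in addition it has no proper monotone extension. Minty's theorem \cite{Minty} states that, for maximal monotone $T$ and $\varepsilon>0$, the map $(I+\varepsilon T)^{-1}$ is single-valued, defined on all of $H$ and $1$-Lipschitz. We need the following standard consequence (cf.\ \cite{Uko}).

\begin{lemma}\label{le:J}
Let $T$ be maximal monotone, let $\widehat A$ be positive and invertible, and put $\lambda:=\|\widehat A^{-1}\|$. Then $(A+T)^{-1}$ is single-valued, defined on all of $H$ and $\lambda$-Lipschitz.
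\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality for the form $\langle\widehat A\,\cdot,\cdot\rangle$ gives
\[
\|h\|^4=\langle\widehat Ah,\widehat A^{-1}h\rangle^2\le\langle\widehat Ah,h\rangle\langle h,\widehat A^{-1}h\rangle,
\]
so $\|h\|^2\le\lambda\langle Ah,h\rangle$. If $u\in Az+T(z)$ and $u'\in Az'+T(z')$, monotonicity yields $\|z-z'\|^2\le\lambda\langle u-u',z-z'\rangle$, whence $\|z-z'\|\le\lambda\|u-u'\|$. Finally, $\|I-\varepsilon A\|^2\le1-2\varepsilon/\lambda+\varepsilon^2\|A\|^2<1$ for small $\varepsilon>0$. For any $u\in H$ the map $z\mapsto(I+\varepsilon T)^{-1}(z-\varepsilon Az+\varepsilon u)$ is then a contraction of $H$, and its fixed point satisfies $u\in Az+T(z)$.
\end{proof}

\section{Semi-local analysis of Newton's method}\label{sec:main}
We now state Silva's theorem.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq H$ be open, $F:\Omega\to H$ continuously differentiable, $T:H\rightrightarrows H$ maximal monotone and $x_0\in\Omega$. Assume that $\widehat{F'(x_0)}$ is positive and invertible, and put $\lambda:=\|\widehat{F'(x_0)}^{-1}\|$. Let $f:[0,R)\to\mathbb R$ be continuously differentiable, with
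\begin{itemize}
\item[{\bf h1)}] $f(0)>0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ convex and strictly increasing;
\item[{\bf h3)}] $f(t)=0$ for some $t\in(0,R)$.
\end{itemize}
By continuity, $f$ has a smallest zero $t_*\in(0,R)$. Assume that $B[x_0,t_*]\subset\Omega$, that
\begin{equation}\label{eq:maj}
\lambda\|F'(y)-F'(x)\|\le f'(\|x-x_0\|+\|y-x\|)-f'(\|x-x_0\|)
\end{equation}
whenever $\|x-x_0\|+\|y-x\|<t_*$, and that the first Newton iterate, which exists and is unique by Lemma~\ref{le:J}, satisfies
\begin{equation}\label{eq:first}
\|x_1-x_0\|\le f(0).
\end{equation}
Then \eqref{eq:newton} determines a unique sequence $\{x_k\}$, and the sequence
\[
t_0=0,\qquad t_{k+1}=t_k-f(t_k)/f'(t_k)
\]
is well defined and increases strictly to $t_*$. The sequence $\{x_k\}$ lies in $B(x_0,t_*)$ and converges to a point $x_*$, which is the only solution of \eqref{eq:ge} in $B[x_0,t_*]$. For all $k\ge0$,
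\begin{gather}
\|x_*-x_k\|\le t_*-t_k,\qquad \|x_*-x_{k+1}\|\le\frac{t_*-t_{k+1}}{(t_*-t_k)^2}\|x_*-x_k\|^2,\label{eq:err}\\
\|x_*-x_{k+1}\|\le\tfrac12\|x_*-x_k\|,\qquad t_*-t_{k+1}\le\tfrac12(t_*-t_k).\label{eq:lin}
\end{gather}
Under the further condition
\begin{itemize}
\item[{\bf h4)}] $f'(t_*)<0$,
\end{itemize}
and with $D^-$ denoting the left derivative, we also have
\begin{equation}\label{eq:quad}
\|x_*-x_{k+1}\|\le\frac{D^-f'(t_*)}{-2f'(t_*)}\|x_*-x_k\|^2,\qquad
t_*-t_{k+1}\le\frac{D^-f'(t_*)}{-2f'(t_*)}(t_*-t_k)^2.
\end{equation}
\end{theorem}

\begin{remark}\rm
Slightly more is assumed in \cite{Silva}: $F'(x_0)$ itself is positive, $f$ is of class $C^2$, and \eqref{eq:maj} holds on $B(x_0,\kappa)$, where $\kappa=\sup\{t\in[0,R):B(x_0,t)\subset\Omega\}$. Maximal monotonicity of $T$ is a standing assumption there.

The inclusion $B[x_0,t_*]\subset\Omega$, which gives $\kappa\ge t_*$, is not printed in the statement in \cite{Silva}. It is tacit in the proof, which evaluates $F$ throughout $B(x_0,R)$, and it cannot be omitted. Indeed, take $H=\mathbb R$, $\Omega=(-1,1)$, $x_0=0$, $T\equiv\{0\}$, $F(x)=-(1-x)^2/2$, $f(t)=(1-t)^2/2$ and $R=4$. All the other hypotheses hold, but $F$ has no zero in $\Omega$.
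\end{remark}

The hypotheses of Theorem~\ref{th:main} are in force for the rest of this section.

\subsection{Basic results}\label{sec:basic}
We first settle the assertions about the scalar sequence.

\begin{lemma}\label{le:scalar}
We have $f'<0$ on $[0,t_*)$. The sequence $\{t_k\}$ is well defined, increases strictly to $t_*$, and satisfies the second inequality in \eqref{eq:lin} and, under {\bf h4}, the second inequality in \eqref{eq:quad}.
\end{lemma}
\begin{proof}
Let $0\le t<t_*$. Strict convexity of $f$ gives $0<f(t)<-f'(t)(t_*-t)$, so $f'(t)<0$, and $f'(t_*)\le0$ by continuity. The concave function $-f'$ lies above its chord, so $f(t)=\int_t^{t_*}(-f')\ge-\frac12f'(t)(t_*-t)$. Thus
\[
\tfrac12(t_*-t)\le-f(t)/f'(t)<t_*-t .
\]
Each Newton step therefore covers at least half, but not all, of the distance to $t_*$. This proves everything except the quadratic rate. By the definition of $t_{k+1}$,
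\begin{equation}\label{eq:id}
\int_0^{v-t_k}[f'(t_k+s)-f'(t_k)]\,ds=f(v)+|f'(t_k)|(v-t_{k+1}),\qquad t_k\le v\le t_*.
\end{equation}
As $f'$ is convex, the integrand is at most $sD^-f'(t_*)$. Taking $v=t_*$ and using $|f'(t_k)|\ge-f'(t_*)$ gives the second inequality in \eqref{eq:quad}.
\end{proof}

Next we eliminate $T$. Put $A:=F'(x_0)$ and $J:=(A+T)^{-1}$, which is $\lambda$-Lipschitz by Lemma~\ref{le:J}. Define $\Phi:\Omega\to H$ and, for $x\in\Omega$, its model $\Phi_x:H\to H$ by
\[
\Phi(y):=J\big(Ay-F(y)\big),\qquad \Phi_x(y):=J\big(Ay-F(x)-F'(x)(y-x)\big).
\]
The equality $y=J(Ay-w)$ means $0\in w+T(y)$. Hence \emph{the solutions of \eqref{eq:ge} are the fixed points of $\Phi$, and \eqref{eq:newton} says that $x_{k+1}$ is a fixed point of $\Phi_{x_k}$}. Note that $\Phi$ is continuous and $\Phi_x(x)=\Phi(x)$. Since $\Phi_{x_0}$ is constant, $x_1=\Phi(x_0)$.

\begin{lemma}\label{le:model}
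Let $k\ge0$ and $\|x-x_0\|\le t_k$.
\begin{itemize}
\item[(i)] The map $\Phi_x$ has exactly one fixed point $x_+$, and
\[
|f'(t_k)|\,\|y-x_+\|\le\|y-\Phi_x(y)\|\qquad\text{for all }y\in H.
\]
\item[(ii)] If $t_k<v\le t_*$ and $\theta:=\|y-x\|/(v-t_k)\le1$, then
\[
\|\Phi(y)-\Phi_x(y)\|\le\theta^2\big[f(v)+|f'(t_k)|(v-t_{k+1})\big].
\]
\end{itemize}
\end{lemma}
\begin{proof}
Put $r:=\|x-x_0\|$.

(i) By \eqref{eq:maj}, $\Phi_x$ is Lipschitz with constant $\lambda\|F'(x)-A\|\le f'(r)-f'(0)\le1-|f'(t_k)|<1$. So it has a unique fixed point $x_+$, and $\|y-x_+\|\le\|y-\Phi_x(y)\|+(1-|f'(t_k)|)\|y-x_+\|$.

(ii) Let $u:=(y-x)/(v-t_k)$, so that $\|u\|=\theta$. For $0\le s<v-t_k$, condition \eqref{eq:maj} and the convexity of $f'$ give
\[
\lambda\|F'(x+su)-F'(x)\|\le f'(r+\theta s)-f'(r)\le\theta[f'(r+s)-f'(r)]\le\theta[f'(t_k+s)-f'(t_k)].
\]
The segment from $x$ to $y$ lies in $B[x_0,t_*]$, so
\[
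\|\Phi(y)-\Phi_x(y)\|\le\lambda\|F(y)-F(x)-F'(x)(y-x)\|\le\theta\int_0^{v-t_k}\lambda\|F'(x+su)-F'(x)\|\,ds .
\]
Combine the two displays with \eqref{eq:id}.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}
The bracket in Lemma~\ref{le:model}(ii) has two terms. The second vanishes at $v=t_{k+1}$, which yields existence. The first vanishes at $v=t_*$, which yields uniqueness and the rates.

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Existence.} We show by induction that $x_k$ is uniquely defined and
\begin{equation}\label{eq:inv}
\|x_k-x_0\|\le t_k,\qquad\|x_k-\Phi(x_k)\|\le f(t_k).
\end{equation}
For $k=0$ this is \eqref{eq:first}. Given \eqref{eq:inv}, Lemma~\ref{le:model}(i) with $x=y=x_k$ shows that $x_{k+1}$ is uniquely defined and
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|\le f(t_k)/|f'(t_k)|=t_{k+1}-t_k .
\end{equation}
Hence $\|x_{k+1}-x_0\|\le t_{k+1}$. Part (ii), with $y=x_{k+1}=\Phi_{x_k}(x_{k+1})$ and $v=t_{k+1}$, gives $\|x_{k+1}-\Phi(x_{k+1})\|\le f(t_{k+1})$ and completes the induction.

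Thus $\{x_k\}\subset B(x_0,t_*)$. By \eqref{eq:step} it is a Cauchy sequence, with a limit $x_*\in B[x_0,t_*]$. Letting $k\to\infty$ in \eqref{eq:inv} gives $x_*=\Phi(x_*)$, so $x_*$ solves \eqref{eq:ge}.

\emph{Uniqueness and rates.} Let $y=\Phi(y)$ be any solution in $B[x_0,t_*]$, and put $\theta_k:=\|y-x_k\|/(t_*-t_k)$. If $\theta_k\le1$, the two parts of Lemma~\ref{le:model}, with $x=x_k$ and $v=t_*$, give
\[
|f'(t_k)|\,\|y-x_{k+1}\|\le\|\Phi(y)-\Phi_{x_k}(y)\|\le\theta_k^2\,|f'(t_k)|(t_*-t_{k+1}),
\]
that is, $\theta_{k+1}\le\theta_k^2$. Since $\theta_0\le1$, we conclude that
\[
\theta_k\le1\quad\text{and}\quad\theta_{k+1}\le\theta_k^2\qquad\text{for all }k.
\]
The first inequality forces $x_k\to y$, so $y=x_*$. The two inequalities are then precisely \eqref{eq:err}. Inserting the scalar bounds of Lemma~\ref{le:scalar} into \eqref{eq:err} gives the remaining inequalities in \eqref{eq:lin} and \eqref{eq:quad}.
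\end{proof}

\section{Some special cases}\label{sec:special}
As in \cite{FS2009,Silva}, two choices of $f$ give the familiar criteria. Let $F$, $T$, $x_0$ and $\lambda$ be as in the first two sentences of Theorem~\ref{th:main}, and let $b>0$ satisfy $\|x_1-x_0\|\le b$.

\subsection{Under a Lipschitz condition}
\begin{theorem}
Let $K>0$, $2bK\le1$ and $t_*=(1-\sqrt{1-2bK})/K$. If $B[x_0,t_*]\subset\Omega$ and $\lambda F'$ is $K$-Lipschitz on $B(x_0,t_*)$, then Theorem~\ref{th:main} applies with $f(t)=Kt^2/2-t+b$. If $2bK<1$, then \eqref{eq:quad} holds with the constant $K/(2\sqrt{1-2bK})$.
\end{theorem}
\begin{proof}
Conditions {\bf h1}--{\bf h3} hold for any $R>t_*$, the right side of \eqref{eq:maj} equals $K\|y-x\|$, and $f'(t_*)=-\sqrt{1-2bK}$.
\end{proof}

\subsection{Under a Smale-type condition}
\begin{theorem}
Let $\gamma>0$. Suppose that $F$ is the sum of its Taylor series at $x_0$ on $B(x_0,1/\gamma)\subset\Omega$, with $\lambda\|F^{(n)}(x_0)\|\le n!\,\gamma^{n-1}$ for $n\ge2$. If $\alpha:=b\gamma\le3-2\sqrt2$, then Theorem~\ref{th:main} applies with
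\[
f(t)=\frac{t}{1-\gamma t}-2t+b,\qquad R=\frac1\gamma,\qquad t_*=\frac{1+\alpha-\sqrt{(1+\alpha)^2-8\alpha}}{4\gamma}.
\]
If $\alpha<3-2\sqrt2$, then \eqref{eq:quad} holds with the constant $\gamma/\big((1-\gamma t_*)[2(1-\gamma t_*)^2-1]\big)$.
\end{theorem}
\begin{proof}
We have $f'(t)=(1-\gamma t)^{-2}-2$ and $(1-\gamma t)f(t)=2\gamma t^2-(1+\alpha)t+b$. So {\bf h1}--{\bf h3} hold, and {\bf h4} holds when $\alpha<3-2\sqrt2$, because the zero $t_*$ is then simple. For $r=\|x-x_0\|<1/\gamma$,
\[
\lambda\|F''(x)\|\le\sum_{n\ge2}n(n-1)\gamma^{n-1}r^{n-2}=f''(r).
\]
Since $f''$ is increasing, integration along the segment from $x$ to $y$ gives \eqref{eq:maj}.
\end{proof}

\section{Final remarks}\label{sec:final}
The inner product and the monotonicity of $T$ enter only through Lemma~\ref{le:J}. Sections~\ref{sec:basic} and~\ref{sec:conv} therefore prove Theorem~\ref{th:main}, without change, for $F$ and $T$ acting between Banach spaces, whenever $(F'(x_0)+T)^{-1}$ is single-valued, everywhere defined and $\lambda$-Lipschitz. In particular, taking $T\equiv\{0\}$ and replacing $F$ by $F'(x_0)^{-1}F$ recovers the affine invariant estimates of \cite{FS2009} for equations.

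\end{document}
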